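\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\size}{\operatorname{size}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\PF}{\textsc{Pocket Fit}}

\title{Tight Absolute Bounds for Parallel Online Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A \emph{$k$-copy algorithm} for online bin packing runs $k$ deterministic online
algorithms on the same input and is charged for the best of their packings.
Fekete, Grosse-Holz, Keldenich and Schmidt gave $k$-copy algorithms whose
asymptotic ratio tends to $3/2$ as $k\to\infty$. They asked whether $3/2$, or
$3/2+\varepsilon$, can be attained as an \emph{absolute} ratio.

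We show that twelve copies, and hence four bits of advice, pack every input into
at most $\lfloor\frac32\opt\rfloor$ bins. No finite number of copies has a
smaller absolute ratio. The optimal absolute ratio, which is $5/3$ for one copy,
is therefore exactly $3/2$ for every $k\ge12$.

We also determine, up to constant factors, how the number of extra bins depends
on $k$. For all $m\ge2$ and $k\ge1$, the best $k$-copy algorithm for inputs with
$\opt\le m$ uses $m+\Theta(\min\{m,\,1+m^2/\log(2k)\})$ bins in the worst case.
\end{abstract}

\section{Introduction}

An online algorithm has to prepare one solution for all possible futures. If
several solutions may be kept side by side, each of them only has to be right
for some futures. For bin packing, Fekete et al.~\cite{FGKS} showed that eleven
parallel solutions are better than any single one, provided that the input is
so large that additive constants can be ignored.

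Without this proviso, the picture is different. For a single online algorithm,
the best asymptotic ratio is below $1.58$, while the best absolute ratio is
$5/3$~\cite{BBDSS}. An absolute ratio of $3/2$ allows only four bins for inputs
that fit into three, and only seven for inputs that fit into five, so one badly
used bin can be one too many. The value $3/2$ is also an offline barrier: by the
usual reduction from \textsc{Partition}, no polynomial-time algorithm has a
smaller absolute ratio unless $\mathrm{P}=\mathrm{NP}$. We show that twelve
simple online algorithms together reach this barrier.

\subsection{Our Results}

Our first result answers the question of~\cite{FGKS} on the absolute ratio.

\begin{theorem}\label{t:main}
There are twelve deterministic polynomial-time online algorithms such that, for
every input $I$, one of them uses at most $\lfloor\frac32\opt(I)\rfloor$ bins.
For every finite $k$, every $k$-copy algorithm has absolute competitive ratio at
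least $3/2$.
\end{theorem}

The new part is the upper bound; the lower bound is essentially contained
in~\cite{BKLL}. The twelve algorithms know nothing about the input in advance.
We do not claim that twelve is the least possible number.

Fekete et al.\ also ask how the performance of their algorithm depends on $k$.
We study this dependence for the best possible algorithm at a given value of the
optimum. Let $\Delta(m,k)$ be the least $t$ for which some $k$-copy algorithm,
which may depend on $m$, packs every input with $\opt\le m$ into $m+t$ bins.

\begin{theorem}\label{t:additive}
For all integers $m\ge2$ and $k\ge1$, with absolute implied constants,
\[
\Delta(m,k)=\Theta\Bigl(\min\Bigl\{m,\;1+\frac{m^2}{\log(2k)}\Bigr\}\Bigr).
\]
\end{theorem}

In the language of advice, $\Theta(m^2/t)$ bits are necessary and sufficient for
$m+t$ bins whenever $1\le t\le m/100$, however many items there are. Thus one
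extra bin requires $\Theta(m^2)$ bits, and $\varepsilon m$ extra bins require
$\Theta(m/\varepsilon)$ bits for $1/m\le\varepsilon\le1/100$.

\subsection{Related Work on Online Bin Packing}

The optimal asymptotic ratio of one online algorithm lies between
$1.54278$~\cite{BBDELlb} and $1.57829$~\cite{BBDELub}; a recent
preprint~\cite{Martin} lowers the latter value to $1.57822$. The absolute ratio
of First Fit is $1.7$~\cite{DS}. Balogh et al.~\cite{BBDSS} attain the optimal
absolute ratio $5/3$ by running First Fit while holding back some bins for items
larger than $1/2$. We use the same combination. The bonus function in the proof
of Lemma~\ref{l:ff} comes from the analysis of First Fit~\cite{DS}.

\subsection{Related Work on Online Bin Packing with Advice}

Boyar et al.~\cite{BKLL} introduced the idea of reserving space $2/3$ for each
item of size between $1/2$ and $2/3$. Their algorithm \textsc{ReserveCritical}
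reads $\log n+o(\log n)$ bits on inputs of $n$ items and uses at most
$\frac32\opt+3$ bins. With a constant number of bits, Angelopoulos et
al.~\cite{ADKRR} obtain the asymptotic ratios $3/2+\varepsilon$ (algorithm
\textsc{RedBlue}) and $1.47012+\varepsilon$. The latter result, together with
exhaustive guessing for bounded $\opt$, implies that \emph{some} number of
copies has absolute ratio $3/2$, but that number is enormous.

Renault, Ros\'en and van Stee~\cite{RRS} obtain the ratio $1+\varepsilon$ with
$O(\frac1\varepsilon\log\frac1\varepsilon)$ bits per item. Asymptotic ratios
below $4-2\sqrt2$ require $\Omega(n)$ bits~\cite{Mikkelsen}, which improves
bounds from~\cite{BKLL,ADKRR}. These lower bounds use inputs with $n=O(\opt)$,
so they give only a constant number of bits per bin, however small
$\varepsilon$ is. Exact optimality requires $(n-2\opt)\log\opt$
bits~\cite{BKLL}.

\subsection{Related Work on Parallel Online Algorithms}

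Parallel solutions have been studied for independent sets~\cite{HIMT} and for
makespan scheduling~\cite{AH}. The closest work is that of Fekete et
al.~\cite{FGKS}. The copies of their algorithm PH3 differ in how many small
items they set aside for bins with large items, and so do ours. Their analysis
is asymptotic, and the ratio of PH3 exceeds $3/2$ for every finite $k$.

\section{Preliminaries}

\subsection{$k$-Copy Online Algorithms}

An input $I$ is a finite sequence of items with arbitrary sizes in $(0,1]$. We
identify items with their sizes and write $\size(\cdot)$ for the total size of a
set of items. An online algorithm assigns each item irrevocably to a bin of
capacity $1$ before seeing the next one. Its cost $A(I)$ is the number of
nonempty bins.

A \emph{$k$-copy algorithm} is a set $\mathcal A$ of $k$ deterministic online
algorithms. Its \emph{absolute competitive ratio} is
$\sup_I\min_{A\in\mathcal A}A(I)/\opt(I)$. Reading $b$ bits of advice is
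equivalent to running $2^b$ copies, one for each advice string~\cite{FGKS}.
Logarithms are binary.

\subsection{Bin Packing}

\begin{definition}[Item types]
An item is \emph{tiny} if it lies in $(0,\frac16]$, \emph{coarse} in
$(\frac16,\frac13]$, \emph{medium} in $(\frac13,\frac12]$, \emph{large} in
$(\frac12,\frac23)$, and \emph{extra large} in $[\frac23,1]$. Tiny and coarse
items are \emph{small}. We write $\nu,\mu,\ell,\xi$ for the numbers of coarse,
medium, large and extra large items of $I$, and $V$ for the total size of its
tiny items.
\end{definition}

Until the end of Section~\ref{s:ratio}, let $m=\opt(I)$. A packing of $I$ is
\emph{good} if it has at most $3m/2$ bins. Otherwise it is \emph{bad}, and has at
least $(3m+1)/2$ bins.

A bin is \emph{plain} if it contains no item larger than $1/2$, and \emph{lone}
if it consists of a single large item. The \emph{excess} of a bin $B$ is
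$e(B)=6\size(B)-4$, and the excess of a packing is the sum over its bins. We
call $I$ \emph{matched} if $m$ is odd and every bin of some optimal packing
contains a large and a medium item. All other items of a matched input are tiny.
Finally, let
\[
W=\xi+\ell+\mu/2+\nu/4.
\]

\begin{lemma}[Lower bounds on OPT]\label{l:opt}
A packing of $I$ with $b$ bins is good in each of the following cases.
\begin{enumerate}
\item[(a)] It has at most $m/2$ plain bins.
\item[(b)] Its excess is greater than $-2$.
\item[(c)] $b<W+\frac12$.
\item[(d)] $b=W+\frac12$, $\nu=0$, and $I$ is not matched.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $m$ items are larger than $1/2$.

(b) We have $6m-4b\ge6\size(I)-4b>-2$, so $b<(3m+1)/2$.

(c), (d) Give each item its coefficient in $W$ as weight. A bin with an extra
large item has weight at most $5/4$. A bin with a large item has room for either
one medium item or at most two coarse items, so its weight is at most $3/2$. A
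plain bin has weight less than $3/2$, as each of its items weighs less than
$3/2$ times its size. Thus $W\le3m/2$, which gives~(c). If $b=W+\frac12$ and the
packing is bad, then $m$ is odd and every optimal bin has weight exactly $3/2$.
For $\nu=0$ this means that $I$ is matched.
\end{proof}

\subsection{First Fit}

A sequence of nonempty bins is an \emph{FF packing} if $\size(B)+x>1$ whenever
the item $x$ lies in a bin after $B$. First Fit maintains this property, and so
does the removal of a bin. Any two bins of an FF packing have total size greater
than $1$, hence total excess greater than $-2$.

Small items force First Fit to fill bins beyond $2/3$. We measure this effect by
the functions
\[
\gamma(x)=\begin{cases}1.2x&x\text{ tiny},\\0.4-1.2x&x\text{ coarse},\\0&\text{otherwise},\end{cases}
\qquad
g(x)=\begin{cases}1.2x&x\text{ tiny},\\0.2-0.6x&x\text{ coarse},\\0&\text{otherwise},\end{cases}
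\]
extended additively to sets of items. Note that $0\le g(x)\le\gamma(x)\le1.2x$.

\begin{lemma}\label{l:ff}
Consider an FF packing with excess $E$, with $d$ lone bins, and with set of
small items $D$.
\begin{enumerate}
\item[(a)] If $d=0$ and there are at least two bins, then $E>-2$.
\item[(b)] If $d\ge1$ and $E\le-d-1$, then there are at most three plain bins,
and one of them consists of a single medium item.
\item[(c)] If $d\ge1$, then $E>\gamma(D)-d-2.6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a bin \emph{weak} if its size is less than $2/3$. Only weak bins have
negative excess, and no bin after a weak bin contains a small item. Hence the
weak bins are the lone bins, each of excess greater than $-1$, at most one bin
consisting of a single medium item, and at most one bin containing a small item.

(a) Choose two bins that include all weak bins. Their total excess is greater
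than $-2$.

(b) If at most one weak bin is not lone, then pairing it with a lone bin shows
$E>-d-1$. So there are a bin $\{y\}$ with $y$ medium and a weak bin $P$ with a
small item. The lone bins and $\{y\}$ have total excess greater than $-d-1$.

Let $\rho=\size(P)$, so $\frac12\le1-y<\rho<\frac23$. Then $P$ has at least two
items, one of which is at most $\rho/2$. Every bin before $P$ therefore has size
greater than $1-\rho/2$. Every plain bin after $P$ other than $\{y\}$ has two
medium items, so its size exceeds $2(1-\rho)>1-\rho/2$. Thus every plain bin
other than $P$ and $\{y\}$ has excess greater than $2-3\rho=-e(P)/2$. Two such
bins would give $E>-d-1$.

(c) If $D$ is empty, then $E>-d-1$ as in (b). Otherwise, let $P$ be the last bin
with a small item, and let $\rho=\size(P)$. All bins before $P$ have size
greater than $2/3$. Fix a lone bin $\{w\}$. It comes after $P$, and
$\rho>1-w>1/3$, so $P$ has at least two items.

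Let $\beta(x)$ be $0$ on $[0,\frac16]$, $0.6x-0.1$ on $[\frac16,\frac13]$, and
$0.3x$ on $[\frac13,1]$. This function is nondecreasing, and
$6x-\gamma(x)=4.8x+4\beta(x)$. Hence
\[
e(B)-\gamma(B)=4.8\size(B)-4+4\beta(B)\quad\text{for every bin }B.
\]
Let $C_1,\dots,C_r=P$ be the bins up to $P$ that have at least two items. For
$i<r$, put $\delta=1-\size(C_i)<1/3$. All items of $C_{i+1}$ exceed $\delta$, so
$\beta(C_{i+1})\ge2\beta(\delta)\ge1.2\delta-0.2$, that is,
$4.8\size(C_i)-4+4\beta(C_{i+1})\ge0$. Summing over $i$ gives
\[
\sum_{i=1}^re(C_i)\ge\gamma(D)+4.8\rho-4,
\]
because the other bins before $P$ consist of one extra large item each.

Outside $C_1,\dots,C_r$, only the lone bins and at most one bin $\{y\}$ with $y$
medium have negative excess. If there is no such bin $\{y\}$, then
$4.8\rho+6w=4.8(\rho+w)+1.2w>5.4$ yields $E>\gamma(D)-2.6-(d-1)$. If there is
one, then
\[
4.8\rho+6w+6y=2.4(\rho+w)+2.4(\rho+y)+3.6(w+y)>8.4
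\]
yields $E>\gamma(D)-3.6-(d-1)$.
\end{proof}

\begin{definition}[Pockets]
A \emph{pocket} is a sub-bin of capacity $1/3$ for small items. The remaining
$2/3$ of its bin is reserved for one large item. The pocket is \emph{covered}
once this item is there.
\end{definition}

\begin{lemma}\label{l:pockets}
Suppose First Fit packs a set $F$ of small items of total size $R$ into $p\ge2$
nonempty pockets, $s$ of which contain only tiny items.
\begin{enumerate}
\item[(a)] If $s\ge2$, these $s$ pockets have total size greater than $(2s-1)/9$.
\item[(b)] $6R>p$ and $6R-g(F)\ge0.9p-0.2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After scaling by $3$, these pockets form an FF packing without lone bins.
Apply Lemma~\ref{l:ff}(a).

(b) Any two pockets have total size greater than $1/3$, so $6R>p$. Give an item
$x$ the weight $6x-g(x)\ge4.8x$. A coarse item weighs $6.6x-0.2>0.9$, which
settles $s=0$. If $s=1$, the pocket without a coarse item and any other pocket
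together weigh more than $1.6=2\cdot0.9-0.2$. If $s\ge2$, then by (a) the $s$
pockets weigh more than $(16s-8)/15\ge0.9s-0.2$.
\end{proof}

\section{\PF}

Pockets pay off only if enough large items arrive to cover them. The algorithm
\PF{} works under the assumption that $\ell\ge c$ and $\ell>z(g(I))$, where $c$
and $z$ are parameters. We will show that if the assumption holds and the
packing is still bad, then $\ell$ satisfies a stronger assumption of the same
form, which another copy can use.

\begin{algo}[\PF$(c,z)$]
Let $c\ge1$ be an integer and $z$ a nondecreasing function. The algorithm keeps
a list of pockets, ordered by creation, and a separate \emph{main packing}. It
starts with $c$ empty uncovered pockets.
\begin{itemize}
\item A medium or extra large item goes into the main packing by First Fit.
\item A large item covers an uncovered pocket if there is one. Otherwise it goes
into the main packing by First Fit.
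\item For a small item $x$, let $I'$ be the input up to and including $x$, let
$\ell'$ be the number of large items in $I'$, and let $u$ be the number of
uncovered pockets. Use the first rule that applies.
\begin{enumerate}
\item If $x$ fits into a pocket, put it into the first such pocket.
\item If the main packing has a lone bin, remove that bin from the main packing
and create a covered pocket for $x$ in it.
\item If $\ell'+u\le z(g(I'))$, create an uncovered pocket for $x$.
\item \emph{Reject} $x$, that is, put it into the main packing by First Fit.
\end{enumerate}
\end{itemize}
\end{algo}

Rule 2 only relabels a bin and moves no item. The main packing is always an FF
packing. At any moment, we use the following notation.
\begin{center}
\begin{tabular}{ll}
$p$&the number of pockets,\\
$F$, $R$&the set of items in pockets and its total size,\\
$D$&the set of rejected items,\\
$d$&the number of lone bins in the main packing,\\
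$a$&the number of large items in the other bins of the main packing.
\end{tabular}
\end{center}
The number $a$ never decreases. If all pockets are covered at the end, then
$\ell=p+a+d$. We use the same notation for ordinary First Fit, where $p=R=0$ and
$D$ contains all small items.

\begin{lemma}\label{l:covered}
If $\ell\ge c$ and $\ell>z(g(I))$, then \PF$(c,z)$ ends with all pockets covered.
\end{lemma}

\begin{proof}
Suppose $u\ge1$ at the end. Consider the moment just after the last use of
Rule~3, or the start if this rule is never used. At that moment, $\ell'+u$ is at
most $z(g(I))+1$ or equal to $c$, respectively. From then on $u$ does not
increase, so it stays positive, every large item covers a pocket, and $\ell'+u$
is constant. Hence $\ell\le z(g(I))$ or $\ell\le c-1$.
\end{proof}

\begin{lemma}\label{l:bad}
Let $m\ge2$ and let $I$ not be matched. Suppose that First Fit or \PF{} ends
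with a bad packing in which all pockets are covered. Then $D\ne\emptyset$. If
moreover $6R\ge p$, then $d\ge1$ and
\begin{align}
\ell&>6R+a+\gamma(D)-0.6,\label{e:A}\\
\ell&>6R+a+1\qquad\text{provided that }\ell\ge6.\label{e:B}
\end{align}
\end{lemma}

\begin{proof}
All plain bins belong to the main packing. If $D=\emptyset$, they contain only
medium items, and all but at most one of them contain two. The number of bins is
then at most $\xi+\ell+(\mu+1)/2=W+\frac12-\nu/4$, contradicting
Lemma~\ref{l:opt}(c) or~(d).

Now let $6R\ge p$, and let $E$ be the excess of the main packing. The bins with
pockets have total excess at least $6(R+p/2)-4p=6R-p$. So Lemma~\ref{l:opt}(b)
gives
\begin{equation}\label{e:excess}
6R-p+E\le-2.
\end{equation}
By Lemma~\ref{l:opt}(a) there are more than $m/2\ge1$ plain bins. As $E\le-2$,
Lemma~\ref{l:ff}(a) shows $d\ge1$. Inserting Lemma~\ref{l:ff}(c) into
\eqref{e:excess} gives $p+d>6R+\gamma(D)-0.6$, which is~\eqref{e:A}.

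If $\ell\ge6$, there are more than $m/2\ge\ell/2\ge3$ plain bins. Then $E>-d-1$
by Lemma~\ref{l:ff}(b), and \eqref{e:excess} gives~\eqref{e:B}.
\end{proof}

A single pocket may be almost empty, so the condition $6R\ge p$ can fail for
$p=1$. Inputs with one large item therefore need their own argument.

\begin{lemma}\label{l:one}
Let $m\ge2$, let $I$ not be matched, and let $\ell=1$. If First Fit produces a
bad packing and \PF$(1,z)$ ends with all pockets covered, then the packing of
\PF$(1,z)$ is good.
\end{lemma}

\begin{proof}
Let $w$ be the large item. By Lemma~\ref{l:bad}, First Fit has $d=1$, and by
Lemma~\ref{l:opt}(b) its excess is at most $-2$. By Lemma~\ref{l:ff}(b), it uses
at most $\xi+4$ bins, and there is a medium item $y$ with $y+w>1$. No two among
$y$, $w$ and the extra large items fit together, so $m\ge\xi+2$. Since
$m+1\le3m/2$, First Fit uses exactly $m+2=\xi+4$ bins, and $m\le3$. Four bins of
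an FF packing have total size greater than $2$, so $m\ne2$. Thus $m=3$ and
$\xi=1$. The items other than $y$, $w$ and the extra large item therefore have
total size less than $3-1-\frac23=\frac43$.

Suppose the packing of \PF{} is also bad. It has at least five bins, so its main
packing contains three plain bins. Let $x$ be the smallest item of the main
packing. By Lemma~\ref{l:bad}, $x$ is a rejected item, so the pocket holds more
than $\frac13-x$. It suffices to show that the three plain bins hold more than
$1+x$, not counting $y$, since this contradicts the bound $\frac43$.

Let $B_0$ be the one of the three bins that contains $y$, or any of them if none
does, and let $B_1$, $B_2$ be the other two in order. If $B_0$ contains an item
other than $y$, that item is at least $x$, and $\size(B_1)+\size(B_2)>1$.
Otherwise $B_0=\{y\}$. Then $\size(B_2)>1/2$, so $B_2$ has at least two items.
One of them together with $B_1$ exceeds $1$, and another is at least $x$.
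\end{proof}

\section{Parallel \PF}

\subsection{The Twelve Copies}

Copy $A_0$ is First Fit. For $1\le j\le9$, copy $A_j$ is \PF$(c_j,z_{j-1})$,
where $z_j(v)=\kappa_jv-\lambda_j$ and the parameters are given in
Table~\ref{tab:par}. We also set $c_{10}=15$.

\begin{table}[h]
\centering
\begin{tabular}{|c|cccccccccc|}
\hline
$j$&0&1&2&3&4&5&6&7&8&9\\
\hline
$c_j$&0&1&2&3&4&5&7&9&11&13\\
$\kappa_j$&1&1.9&2.71&3.439&4.095&4.685&5&5&5&5\\
$\lambda_j$&0.6&1.34&2.006&2.606&3.146&3.632&3.5&2.5&1.5&0.5\\
\hline
\end{tabular}
\caption{Parameters of the first ten copies. All decimals are exact.}
\label{tab:par}
\end{table}

All slopes are at most $5$, and for every $v\ge0$ we have
\begin{equation}\label{e:table}
z_j(v)\le
\begin{cases}
v+0.9z_{j-1}(v)-0.8&\text{for }1\le j\le5,\\
\max\{v+0.9z_{j-1}(v)-0.8,\;z_{j-1}(v)+1\}&\text{for }6\le j\le9.
\end{cases}
\end{equation}
For $j\ne6$ this follows by comparing coefficients. For $j=6$, the two terms are
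$5.2165v-4.0688$ and $4.685v-2.632$. Their average with weights $0.6$ and $0.4$
is $5.0039v-3.49408\ge z_6(v)$.

The last two copies are meant for inputs with very many large items.

\begin{algo}[Copy $A_{10}$]
Extra large items get their own bins, and medium items are packed in pairs.
Number the coarse items $1,2,\dots$ in order of arrival. For each $r\ge1$, the
coarse items $4r+1$, $4r+2$ and $4r+3$ share a separate bin. All other small
items are packed by First Fit into an unlimited list of pockets. The $i$-th
large item and the $i$-th pocket use the same bin.
\end{algo}

\begin{algo}[Copy $A_{11}$]
The first item that is medium or large goes into a special bin. The first later
item that has the other of these two types and fits into this bin joins it. All
remaining items are packed by the rules of $A_{10}$.
\end{algo}

\subsection{Competitive Ratio}\label{s:ratio}

\begin{lemma}\label{l:ladder}
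Let $m\ge2$ and let $I$ not be matched. If $A_0,\dots,A_9$ all produce bad
packings, then $\ell\ge15$ and $\ell>5g(I)-0.5$.
\end{lemma}

\begin{proof}
We show by induction on $j=0,\dots,9$ that $\ell\ge c_{j+1}$ and
$\ell>z_j(g(I))$. For $j=0$, Lemma~\ref{l:bad} applied to First Fit gives
$\ell\ge1$ and
\begin{equation}\label{e:base}
\ell>\gamma(I)-0.6\ge z_0(g(I)).
\end{equation}
Now let $j\ge1$ and consider $A_j$. By the induction hypothesis and
Lemma~\ref{l:covered}, all its pockets end up covered. By Lemma~\ref{l:bad}, it
rejects some item.

Call a state of $A_j$ \emph{thin} if $p=1$ and $R\le1/6$. This is possible only
for $j=1$. Suppose the state after a prefix $I'$ is thin. Then all tiny items of
$I'$ are in the pocket, so their total size $V'$ is at most $1/6$. Writing
$\gamma(I')=1.2V'+Q$ with $Q\ge0$, we get
\begin{equation}\label{e:thin}
z_1(g(I'))=2.28V'+0.95Q-1.34\le\gamma(I')-0.6.
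\end{equation}
From the first rejection on, all pockets are nonempty, and every state that is
not thin satisfies
\begin{equation}\label{e:thick}
6R>p\qquad\text{and}\qquad6R-g(F)\ge0.9p-0.2.
\end{equation}
For $p\ge2$ this is Lemma~\ref{l:pockets}(b). For $p=1$ it follows from $R>1/6$
and $g(F)\le1.2R$.

\smallskip
\emph{Proof that $\ell\ge c_{j+1}$.} For $j=1$ this follows from
Lemma~\ref{l:one}. For $j\ge2$, Lemma~\ref{l:bad} and \eqref{e:thick} give
$d\ge1$, so $\ell\ge p+1\ge c_j+1$. This suffices for $j\le4$. For $j\ge5$ it
shows $\ell\ge6$, and then \eqref{e:B} gives $\ell>p+1$, so $\ell\ge c_j+2$.

\smallskip
\emph{Proof that $\ell>z_j(g(I))$.} If the final state is thin, combine
\eqref{e:base} and~\eqref{e:thin}. Otherwise, consider the potential
\[
\Psi=6R+a+\begin{cases}\gamma(D)-0.6&\text{for }j\le5,\\
\max\{\gamma(D)-0.6,\,1\}&\text{for }j\ge6.\end{cases}
\]
By Lemma~\ref{l:bad}, $\ell>\Psi$ at the end. So it suffices to show that
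$\Psi\ge z_j(g(I))$ at the end. After the last rejection, $D$ is fixed and $a$
does not decrease. Each small item $x$ then raises $\Psi$ by at least
$6x\ge5g(x)$, and $z_j$ has slope at most $5$. It therefore suffices to show
$\Psi\ge z_j(g(I'))$ in the state after the prefix $I'$ that ends with the last
rejected item.

If this state is thin, then $\Psi\ge\gamma(F)+\gamma(D)-0.6=\gamma(I')-0.6$, and
\eqref{e:thin} applies. Suppose it is not thin, and put $v=g(I')$. Since Rules 2
and 3 did not apply, $d=0$ and
\[
p+a=\ell'+u>z_{j-1}(v).
\]
Using $\gamma(D)\ge g(D)=v-g(F)$ and \eqref{e:thick}, we obtain
\begin{align*}
6R+a+\gamma(D)-0.6&\ge v+0.9(p+a)-0.8>v+0.9z_{j-1}(v)-0.8,\\
6R+a+1&>p+a+1>z_{j-1}(v)+1.
\end{align*}
By \eqref{e:table}, $\Psi\ge z_j(v)$.
\end{proof}

\begin{lemma}\label{l:top}
If $I$ is not matched and $3\ell>10g(I)+14$, then the packing of $A_{10}$ is good.
\end{lemma}

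\begin{proof}
Let $S$ be the number of separate bins for coarse items, and let
$\nu'=\min\{\nu,3\}+\lfloor\nu/4\rfloor$ be the number of coarse items in
pockets. We have $S=0$ for $\nu=0$, and $S=\lfloor(\nu-1)/4\rfloor<\nu/4$
otherwise. Checking the residues of $\nu$ modulo $4$ gives $S+\nu'\le(\nu+5)/2$.
By Lemma~\ref{l:pockets}(a), at most $4.5V+1$ pockets contain only tiny items.
So the number $p$ of nonempty pockets is at most $\nu'+4.5V+1$. The number of
bins is
\[
b=\xi+\lceil\mu/2\rceil+S+\max\{\ell,p\}.
\]
If $\ell\ge p$, then $b\le W+\frac12$, with strict inequality unless $\nu=0$.
The packing is good by Lemma~\ref{l:opt}(c) or~(d).

Now let $\ell<p$, and let $V_C$ be the total size of the coarse items. Then
\[
4b\le4\xi+2\mu+2\nu+18V+16,\qquad
6\size(I)\ge4\xi+2\mu+3\ell+6V+6V_C.
\]
Since $10g(I)=12V+2\nu-6V_C$, the excess is at least $3\ell-10g(I)-16>-2$. The
packing is good by Lemma~\ref{l:opt}(b).
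\end{proof}

\begin{lemma}\label{l:matched}
If $m\ge2$ and $I$ is matched, then the packing of $A_{11}$ is good.
\end{lemma}

\begin{proof}
The first medium or large item has a partner of the other type in the optimal
packing, and this partner arrives later. So the special bin receives two items.
There remain $m-1$ large items, an even number $m-1$ of medium items, and tiny
items of total size $V<m/6$. By Lemma~\ref{l:pockets}(a), the number of nonempty
pockets is at most $1$ or less than $4.5V+\frac12<\frac34m+\frac12\le m$. In
both cases it is at most $m-1$. The number of bins is thus
$1+(m-1)+(m-1)/2<3m/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
If $m\le1$, First Fit is optimal. Let $m\ge2$. If $I$ is matched, use
Lemma~\ref{l:matched}. Otherwise, either one of $A_0,\dots,A_9$ produces a good
packing, or Lemma~\ref{l:ladder} gives
\[
3\ell=2\ell+\ell>2\,(5g(I)-0.5)+15=10g(I)+14,
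\]
and Lemma~\ref{l:top} applies. Each copy needs $O(n)$ arithmetic operations per
item on inputs of $n$ items.
\end{proof}

\subsection{Tightness}

The following lemma uses the construction of Boyar et al.~\cite[Theorem 1]{BKLL}.
Its case $m=2$ is the lower bound in Theorem~\ref{t:main}.

\begin{lemma}\label{l:zero}
$\Delta(m,k)\ge1$ for all $m\ge2$ and $k\ge1$.
\end{lemma}

\begin{proof}
Choose $n$ with $2^{n-1}>k$ and start with the items $2^{-2},\dots,2^{-n-1}$.
For a split of these items into two sets $S$ and $S'$, continue with the items
$1-\size(S)$ and $1-\size(S')$, and with $m-2$ items of size $1$. Then
$\opt=m$. In a packing with $m$ bins, every bin is full and contains one of the
last $m$ items. As binary expansions are unique, such a packing splits the first
$n$ items into $S$ and $S'$. Each copy produces at most one of the $2^{n-1}$
splits, so some split is missed by all copies.
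\end{proof}

\subsection{Comparison to Related Algorithms}

Table~\ref{tab:cmp} lists the known guarantees. The values for PH3 and
\textsc{RedBlue} are taken from~\cite{FGKS}. The second algorithm
of~\cite{ADKRR} has a better asymptotic ratio than Theorem~\ref{t:main} gives,
but by Lemma~\ref{l:zero} it cannot have a better absolute ratio.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Algorithm&Copies&Guarantee\\
\hline
Balogh et al.~\cite{BBDSS}&$1$&$5/3$, absolute\\
PH3~\cite{FGKS}&$11$&$1.5406$, asymptotic\\
PH3~\cite{FGKS}&$16$&$1.5305$, asymptotic\\
\textsc{RedBlue}~\cite{ADKRR}&$2^{16}$&$1.5293$, asymptotic\\
\textsc{ReserveCritical}~\cite{BKLL}&$n^{1+o(1)}$&$\frac32\opt+3$ bins\\
Theorem~\ref{t:main}&$12$&$3/2$, absolute\\
\hline
\end{tabular}
\caption{Guarantees for parallel online bin packing.}
\label{tab:cmp}
\end{table}

\section{Dependence on the Number of Copies}

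We now prove Theorem~\ref{t:additive}. In this section, $m\ge2$ is a given upper
bound on $\opt$, and the integer $t$ is the number of extra bins.

\subsection{Upper Bound}

We use the grouping technique of~\cite{FL,KK}. Such rounding has been used with
advice in~\cite{RRS}, and for offline packing with one extra bin in~\cite{JKMS}.
What matters here is the length of the encoding: on average, an item of size
about $2^jt/m$ costs only $O(j+1)$ bits.

\begin{lemma}\label{l:upper}
For $1\le t\le m$, there is a $k=2^{O(m^2/t)}$ with $\Delta(m,k)\le t$.
\end{lemma}

\begin{proof}
Let $\varepsilon=t/(12m)$. We describe an algorithm that reads
$O(m/\varepsilon)$ bits of advice. A copy that cannot follow its advice string
simply opens a new bin. Fix a reference packing of the input into $m$ bins. The
algorithm uses $m$ regular bins that correspond to these bins. Some items will
be declared \emph{spare}; they are packed into further bins by First Fit.

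\smallskip
\emph{Items of size at most $\varepsilon$.} Let $f_B$ be their total size in the
reference bin $B$. The advice gives $\lfloor f_B/\varepsilon\rfloor$ for every
$B$, which takes $O(m\log(1/\varepsilon))$ bits. The algorithm reserves space
$\varepsilon\lfloor f_B/\varepsilon\rfloor$ in $B$. Each such item goes into any
reserved space in which it fits, and is spare if there is none. If this ever
happens, the space in each $B$ holds more than $f_B-2\varepsilon$. So these
spare items have total size at most $2m\varepsilon$.

\smallskip
\emph{Groups.} For $j\ge0$, class $j$ consists of the $n_j$ items in
$(2^j\varepsilon,2^{j+1}\varepsilon]$. Then
\begin{equation}\label{e:count}
\sum_j2^jn_j\le m/\varepsilon.
\end{equation}
There are $O(\log(1/\varepsilon))$ classes, and the advice gives each $n_j$ in
unary. Let $h_j=\max\{1,\lfloor m/4^j\rfloor\}$, so that $m/h_j\le2\cdot4^j$.
Order class $j$ by decreasing size, breaking ties by arrival, and cut it into
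consecutive groups of $h_j$ items. The last group may be smaller.

If $h_j=1$, each group gets one \emph{slot}, namely the place of its item in the
reference packing. If $h_j\ge2$, the first group is spare, and every other group
gets one slot per item among the places of the preceding group. In both cases,
each item of a group fits into each of its slots. The spare groups have total
size at most $\sum_j(m/4^j)2^{j+1}\varepsilon\le4m\varepsilon$.

For every non-spare group and every bin, the advice gives the number of slots of
that group in that bin. For class $j$, this is a table with at most
$mn_j/h_j\le2\cdot4^jn_j$ entries whose sum is at most $n_j$. The number of such
tables is at most
\[
\binom{(2\cdot4^j+1)n_j}{n_j}=2^{O((j+1)n_j)}.
\]

\smallskip
\emph{Finding the group of an item.} The algorithm sees the class of an arriving
item $x$ and its position among the earlier items of that class. Groups are
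intervals in this order. So if an earlier item belongs to the group of $x$, then
so does one of the two neighbors of $x$ among the earlier items. Two advice bits
either name such a neighbor or say that $x$ is the first item of its group. Only
in the latter case does the advice give the index of the group.

If class $j$ has a single group, no index is needed. Otherwise it has at most
$2n_j/h_j$ groups, and each index takes $O(\log m)$ bits, because $n_j\le12m^2$.
Since $\log m\le\log h_j+2j+1$, these indices take $O((j+1)n_j)$ bits in total.

\smallskip
Knowing its group, the algorithm puts each non-spare item into a free slot of
that group. By \eqref{e:count}, the whole advice has
$O(m/\varepsilon)=O(m^2/t)$ bits. The spare items have total size at most
$6m\varepsilon=t/2$. An FF packing with $b\ge2$ bins has size greater than
$b/2$, so they occupy at most $t$ bins.
\end{proof}

\subsection{Tightness}

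Boyar et al.~\cite{BKLL} hide a threshold among the item sizes by binary search.
As in~\cite{BBDELlb}, we run the search on exponents, which separates the two
sides by a large factor. We then require about $m/t$ items in the same bin to lie
below the threshold, so that one well-packed bin costs about $m/t$ bits.

\begin{lemma}\label{l:lower}
If $1\le t\le m/100$ and $\Delta(m,k)\le t$, then $\log k=\Omega(m^2/t)$.
\end{lemma}

\begin{proof}
Let
\[
r=2\lfloor m/3\rfloor,\quad q=\Bigl\lfloor\frac{r}{4(t+2)}\Bigr\rfloor,\quad
n=2qr,\quad\alpha=\frac1{2q+1},\quad\eta=\frac1{2q}-\alpha.
\]
Since $m\ge100t$, we have $r\ge0.6m$, $q\ge5$ and $qr=\Omega(m^2/t)$. Also,
$3r/2\le m\le3r/2+2$ and $m+t\le2r$.

\smallskip
\emph{The inputs.} For $\sigma\in\{0,1\}^n$, define
\[
Y=\sum_{j=1}^n\sigma_j2^{n-j},\qquad
y_i=2^{n-i}+\sum_{j<i}\sigma_j2^{n-j},\qquad
x_i=\alpha+\eta\,(q+1)^{-y_i}.
\]
The input $I_\sigma$ consists of $x_1,\dots,x_n$, followed by $r$
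\emph{closing items} of size $1-q\alpha-\delta$, where
$\delta=q\eta(q+1)^{-Y-1}<\eta$. Closing items are larger than $1/2$. The size
$x_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$.

Call $x_i$ \emph{low} if $\sigma_i=0$, and \emph{high} otherwise. For a low
item, $y_i\ge Y+1$, so $x_i\le\alpha+\delta/q$. For a high item, $y_i\le Y$, so
$x_i>\alpha+\delta$. Moreover, $\alpha<x_i\le1/(2q)$ for all $i$, and
$\delta<\alpha$. This has two consequences.
\begin{itemize}
\item Any $2q$ of the items $x_i$ fit into a bin, but no $2q+1$ do.
\item At most $q$ of them fit with a closing item, and $q$ of them do so if and
only if all are low.
\end{itemize}
Call $\sigma$ \emph{balanced} if it has exactly $qr$ zeros. Then
$\opt(I_\sigma)\le r+r/2\le m$.

\smallskip
\emph{Structure of a successful packing.} Suppose a copy packs $I_\sigma$ into
at most $m+t$ bins. At most $r/2+t+2$ of them have no closing item, and these
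hold at most $qr+2q(t+2)\le qr+r/2$ of the items $x_i$. So the $r$ bins with
closing items hold at least $qr-r/2$ of them. Hence at least $r/2$ of these bins
hold exactly $q$, all of which are low.

\smallskip
\emph{Counting.} Fix a copy, number its bins in order of opening, and draw
$\sigma$ uniformly from $\{0,1\}^n$. Fix a set $J\subseteq\{1,\dots,2r\}$. The
bin that receives $x_i$ is determined by $\sigma_1,\dots,\sigma_{i-1}$.
Conditioned on these bits, $x_i$ is low with probability $1/2$. So the
probability that the bins in $J$ receive at least $qr/2$ of the items $x_i$, and
that all of these are low, is at most $2^{-qr/2}$. By a union bound over $J$,
the copy uses at most $m+t$ bins with probability at most
$2^{2r-qr/2}\le2^{-qr/10}$.

The string $\sigma$ is balanced with probability at least $1/(n+1)$, and in that
case some copy must succeed. Hence
\[
\log k\ge qr/10-\log(2qr+1)\ge qr/20,
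\]
where the last step uses $qr\ge300$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:additive}]
First Fit shows $\Delta(m,k)\le m$. Together with Lemma~\ref{l:upper}, this
gives the upper bound. For the lower bound, let $t=\Delta(m,k)$. By
Lemma~\ref{l:zero}, $t\ge1$. Either $t>m/100$, or Lemma~\ref{l:lower} gives
$t=\Omega(m^2/\log(2k))$.
\end{proof}

\section{Conclusion}

The optimal absolute competitive ratio for online bin packing with $k$ copies is
$3/2$ for every $k\ge12$. For inputs with optimum at most $m$, twelve copies
suffice for $\lfloor3m/2\rfloor$ bins, $2^{\Theta(m^2/t)}$ copies are necessary
and sufficient for $m+t$ bins when $1\le t\le m/100$, and no finite number
suffices for $m$ bins when $m\ge2$.

We leave open the least $k$ with absolute ratio $3/2$, which lies between $2$
and $12$. We also do not determine the constants in Theorem~\ref{t:additive}.
In particular, what is $\limsup_{m\to\infty}\Delta(m,k)/m$ for fixed $k$?

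\end{document}
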